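\documentclass[11pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\MC}{\ensuremath{\mathrm{MC}}}
\newcommand{\CSP}{\ensuremath{\mathrm{CSP}}}
\newcommand{\QCSP}{\ensuremath{\mathrm{QCSP}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\coNP}{\ensuremath{\mathsf{co\mbox{-}NP}}}
\newcommand{\Logspace}{\ensuremath{\mathsf{Logspace}}}
\newcommand{\Ptime}{\ensuremath{\mathsf{P}}}
\newcommand{\Pspace}{\ensuremath{\mathsf{Pspace}}}
\newcommand{\FO}{\ensuremath{\mathsf{FO}}}
\newcommand{\tuple}[1]{\mathbf{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{examples}{Examples}

\begin{document}

\title{\Large\bf Model Checking Positive Equality-free FO:\\ A Short Proof for Finite Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
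\maketitle

\begin{abstract}
We give a short proof of the known classification of model checking for positive equality-free first-order logic over a fixed finite relational structure: the problem is in \Logspace, or is \NP-complete, \coNP-complete or \Pspace-complete. The proof inspects one $\exists^*\forall^*$ sentence, which yields either an element that can replace every universal variable or a gadget that simulates a boolean universal quantifier. Duality does the same for existential quantifiers. We obtain an explicit criterion for each of the four cases, and recover Martin's dichotomy for boolean structures and his tetrachotomy for digraphs of size three.
\end{abstract}

\section{Introduction}

Fix a finite relational structure $A$ and a fragment of first-order logic (\FO). The associated \emph{model checking problem} is to decide which sentences of the fragment hold in $A$. The fragment $\{\exists,\wedge\}$-\FO\ gives the \emph{constraint satisfaction problem} $\CSP(A)$, which is always in \Ptime\ or \NP-complete \cite{Bulatov,Zhuk}. Adding $\forall$ gives the \emph{quantified} problem $\QCSP(A)$, for which several further complexities occur \cite{ZM}. Adding $\vee$ as well gives \emph{positive equality-free} \FO. We abbreviate its model checking problem, $\{\exists,\forall,\wedge,\vee\}$-$\MC(A)$, to $\MC(A)$.

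Martin \cite{Martin} proved that $\MC(A)$ is in \Logspace\ or \Pspace-complete when $A$ is boolean. By going through the digraphs of size three, he also showed that each gives a problem that is in \Logspace, \NP-complete, \coNP-complete or \Pspace-complete. Madelaine and Martin extended this tetrachotomy to all structures of size three \cite{MM12} and then to all finite structures \cite[Theorem~41]{MM18}, using a Galois connection and a theory of $U$-$X$-cores.

The simplest earlier proof that we know, and the closest to ours, is Kozik's \emph{direttissima}, presented by Bodirsky, Kozik, Madelaine, Martin and Wrona \cite[Sections~3 and~4]{BKMMW}. It divides into cases according to whether some sentence, with any quantifier prefix, \emph{breaks} $\wedge$ or $\vee$, meaning that the prefix fails to distribute over that connective. Such sentences give hardness, by a reduction from quantified 1-in-3-satisfiability. In their absence, the upper bounds are obtained by rewriting the input: quantifiers are pushed down to the atoms and, for membership of \NP, repeatedly exchanged with one another. As its authors point out, that proof does not tell us how to determine the case to which a given structure belongs.

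In this paper we show that one sentence for $A$, and one for its complement, settle the case distinction. This removes the quantifier rewriting: each algorithm just substitutes constants, and all three are justified by one observation about atoms. The hardness reduction replaces literals by fixed formulas, and a truth table takes the place of the clause types and strategies in \cite{BKMMW}. The explicit criterion of \cite{MM18} comes out of the same argument, with no Galois connection and no cores. The whole proof is in Section~\ref{sec:finite}. Sections~\ref{sec:boolean} and~\ref{sec:digraphs} read off the two theorems of \cite{Martin}.

The classification is not new, and the ingredients have precedents. Duality and the substitution of constants are in \cite{Martin,MM12,MM18}. Our weak canons restate the A-shops and E-shops of Madelaine and Martin, and the sentence we inspect is a form of their canonical sentence. Our switches are breaking sentences in the sense of \cite{BKMMW}. The pigeonhole and minimality steps are adapted from the treatment of $\{\exists,\wedge,\vee\}$-\FO\ by Bodirsky, Hermann and Richoux \cite[Lemma~6 and Proposition~7]{BHR}. Our contribution is the shortcut in Lemma~\ref{lem:switch}: applied to the canonical sentence, these two steps lead directly from the absence of a weak canon to a switch. No result of those papers is assumed below.

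\section{Preliminaries}

Structures have a finite relational signature and a finite non-empty universe. The universe of $A$ is $|A|$, and its size is $||A||$. A formula is \emph{positive} if it is built from atoms $R(v_1,\ldots,v_k)$ using $\exists,\forall,\wedge,\vee$; equality is not available. The problem $\MC(A)$ asks whether a given positive sentence holds in $A$. Renaming variables and moving quantifiers to the front takes logarithmic space, so we take inputs to be prenex. Hardness refers to logspace many-one reductions.

We use three standard facts.
\begin{itemize}
\item First-order sentences can be evaluated on a finite structure in polynomial space \cite{Vardi}. Thus $\MC(A)$ is in \Pspace.
\item Variable-free boolean formulas can be evaluated in \Logspace\ \cite{Lynch}.
\item A \emph{quantified boolean formula} (QBF) is a sentence $Q_1p_1\ldots Q_mp_m\,\Theta$, where $\Theta$ is built from the literals $p_i,\neg p_i$ using $\wedge,\vee$. Deciding its truth is \Pspace-hard. It is \NP-hard when all $Q_i$ are $\exists$, and \coNP-hard when all $Q_i$ are $\forall$ (see \cite{Papadimitriou}).
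\end{itemize}

The \emph{complement} $\overline{A}$ is obtained by complementing every relation of $A$. The \emph{dual} $\varphi^d$ of a positive formula $\varphi$ is obtained by exchanging $\exists$ with $\forall$ and $\wedge$ with $\vee$. Under any assignment to the free variables, de Morgan's laws give
\[
A\models\varphi \quad\Longleftrightarrow\quad \overline{A}\not\models\varphi^d. \tag{$*$}
\]

\section{Finite Structures}
\label{sec:finite}

Call $u\in|A|$ a \emph{weak $\forall$-canon} of $A$ if there is a map $g:|A|\to|A|$ such that, for every relation $R$ of $A$ and all tuples $\tuple{a},\tuple{b}$ of its arity,
\[
\text{if $\tuple{a}\in R$, and $b_i=g(a_i)$ whenever $a_i\neq u$, then $\tuple{b}\in R$.} \tag{$\dagger$}
\]
In words, the occurrences of $u$ in a tuple of $R$ may be overwritten freely, provided that $g$ is applied to the other entries. A \emph{weak $\exists$-canon} of $A$ is a weak $\forall$-canon of $\overline{A}$. The canons of \cite{Martin} are the case in which $g$ is the identity.

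\begin{theorem}[Tetrachotomy]
\label{thm:main}
Let $A$ be a finite structure over a finite relational signature. Then $\MC(A)$ is
\begin{itemize}
\item in \Logspace, if $A$ has a weak $\forall$-canon and a weak $\exists$-canon;
\item \NP-complete, if $A$ has a weak $\forall$-canon but no weak $\exists$-canon;
\item \coNP-complete, if $A$ has a weak $\exists$-canon but no weak $\forall$-canon;
\item \Pspace-complete, if $A$ has neither.
\end{itemize}
\end{theorem}

\noindent Proposition~\ref{prop:easy} supplies the upper bounds below \Pspace, and Proposition~\ref{prop:hard} supplies the lower bounds.

\begin{proposition}
\label{prop:easy}
$\MC(A)$ is in \NP\ if $A$ has a weak $\forall$-canon $u$, in \coNP\ if $A$ has a weak $\exists$-canon $e$, and in \Logspace\ if $A$ has both.
\end{proposition}

\begin{proof}
Let the input $\varphi$ have quantifier-free part $\theta(\tuple{x},\tuple{y})$, where $\tuple{x}$ lists the universal variables and $\tuple{y}$ the existential ones. Write $\tuple{u}=(u,\ldots,u)$ and $\tuple{e}=(e,\ldots,e)$. Whatever the order of the quantifiers in $\varphi$, we have in $A$
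\[
\exists\tuple{y}\,\forall\tuple{x}\ \theta(\tuple{x},\tuple{y})
\quad\Longrightarrow\quad \varphi
\quad\Longrightarrow\quad \exists\tuple{y}\ \theta(\tuple{u},\tuple{y}).
\]
When $u$ is a weak $\forall$-canon, the last statement implies the first. Indeed, suppose that $\theta(\tuple{u},\tuple{a})$ holds, and change the assignment $(\tuple{u},\tuple{a})$ to $(\tuple{b},g(\tuple{a}))$, with $\tuple{b}$ arbitrary. Any variable with old value $a\neq u$ has new value $g(a)$. By $(\dagger)$ every true atom stays true, and hence so does the positive formula $\theta$.

Thus $\varphi$ is equivalent in $A$ to $\exists\tuple{y}\,\theta(\tuple{u},\tuple{y})$, which can be tested in \NP. When $e$ is a weak $\exists$-canon, we apply this to $\overline{A}$ and $\varphi^d$. By $(*)$, $\varphi$ is then equivalent in $A$ to $\forall\tuple{x}\,\theta(\tuple{x},\tuple{e})$, which can be tested in \coNP. When both canons exist,
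\[
\varphi \ \Longrightarrow\ \forall\tuple{x}\,\theta(\tuple{x},\tuple{e})
\ \Longrightarrow\ \theta(\tuple{u},\tuple{e})
\ \Longrightarrow\ \exists\tuple{y}\,\theta(\tuple{u},\tuple{y})
\ \Longrightarrow\ \varphi.
\]
We can evaluate $\theta(\tuple{u},\tuple{e})$ in \Logspace, looking up its atoms in the fixed structure $A$.
\end{proof}

\begin{proposition}
\label{prop:hard}
$\MC(A)$ is \coNP-hard if $A$ has no weak $\forall$-canon, \NP-hard if $A$ has no weak $\exists$-canon, and \Pspace-hard if $A$ has neither.
\end{proposition}

\noindent This is the combination of Lemmas~\ref{lem:switch} and~\ref{lem:reduction}.

\subsection{Hard Cases}

Let $\alpha,\beta$ be positive quantifier-free formulas, and let $P$ be a quantifier prefix binding all their variables. The triple $(P,\alpha,\beta)$ is
\begin{itemize}
\item a \emph{$\forall$-switch} if, in $A$, both $P\alpha$ and $P\beta$ are false but $P(\alpha\vee\beta)$ is true;
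\item an \emph{$\exists$-switch} if, in $A$, both $P\alpha$ and $P\beta$ are true but $P(\alpha\wedge\beta)$ is false.
\end{itemize}
For instance, the sentence $\exists y\,\exists y'\,\forall x\,(E(x,y)\vee E(x,y'))$ gives a $\forall$-switch on the graph $K_2$.

\begin{lemma}
\label{lem:switch}
Let $Q\in\{\forall,\exists\}$. If $A$ has no weak $Q$-canon, then $A$ has a $Q$-switch.
\end{lemma}

\begin{proof}
By $(*)$, the dual of a $\forall$-switch on $\overline{A}$ is an $\exists$-switch on $A$. So we may take $Q=\forall$. Some relation of $A$ is non-empty, since otherwise $(\dagger)$ would hold vacuously.

Let $r$ be the largest arity, and put $N:=r\cdot||A||$. Take variables $y_a$ for $a\in|A|$, and $x_1,\ldots,x_N$, and put $P:=\exists\tuple{y}\,\forall\tuple{x}$. For $\tuple{c}\in|A|^N$, let $\delta_{\tuple{c}}$ be the conjunction of all atoms in these variables that are true under the assignment $y_a:=a$, $x_j:=c_j$. The witnesses $y_a:=a$ show that
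\[
A\ \models\ P\bigvee_{\tuple{c}\in|A|^N}\delta_{\tuple{c}}.
\]

We claim that each single sentence $P\delta_{\tuple{c}}$ is false. Suppose that one is true, and call its witnesses $y_a:=g(a)$. By the pigeonhole principle, some element $u$ occurs at least $r$ times in $\tuple{c}$. Let $R,\tuple{a},\tuple{b}$ satisfy the hypothesis of $(\dagger)$ for this $u$ and $g$. Form an $R$-atom by writing $y_{a_i}$ in each position $i$ with $a_i\neq u$, and filling the other positions with \emph{distinct} variables $x_j$ for which $c_j=u$. Since $\tuple{a}\in R$, this atom is a conjunct of $\delta_{\tuple{c}}$. It therefore holds under $y_a:=g(a)$ for all values of $\tuple{x}$. Giving the $x$-variable in position $i$ the value $b_i$, we get $\tuple{b}\in R$. So $u$ is a weak $\forall$-canon, a contradiction.

Now take a minimal set of the $\delta_{\tuple{c}}$ whose disjunction is true under $P$. By the claim, it has at least two members. Let $\alpha$ be one of them and $\beta$ the disjunction of the others. By minimality, $(P,\alpha,\beta)$ is a $\forall$-switch.
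\end{proof}

\begin{lemma}
\label{lem:reduction}
$\MC(A)$ is \coNP-hard if $A$ has a $\forall$-switch, \NP-hard if $A$ has an $\exists$-switch, and \Pspace-hard if $A$ has both.
\end{lemma}

\begin{proof}
For a $Q$-switch $(P,\alpha,\beta)$ and a monotone function $f:\{0,1\}^2\to\{0,1\}$, we have
\[
A\models P\,f(\alpha,\beta)\quad\Longleftrightarrow\quad Qp\ f(p,\neg p)\ \text{ is true}. \tag{$\ddagger$}
\]
This is clear when $f$ is constant. There are four other monotone functions, and on these both sides take the following values.
\[
\begin{array}{c|cccc}
f(s,t) & s\wedge t & s & t & s\vee t\\ \hline
Q=\forall & 0&0&0&1\\
Q=\exists & 0&1&1&1
\end{array}
\]

Let $\Phi=Q_1p_1\ldots Q_mp_m\,\Theta$ be a QBF using only quantifiers for which $A$ has a switch. For each $i$, take a copy $(P_i,\alpha_i,\beta_i)$ of a fixed $Q_i$-switch on fresh variables. Obtain the positive sentence $\Phi'$ by replacing $Q_ip_i$ with $P_i$, each literal $p_i$ with $\alpha_i$, and each literal $\neg p_i$ with $\beta_i$. This takes logarithmic space. All three assertions follow once we show that $A\models\Phi'$ iff $\Phi$ is true.

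We use induction on $m$. For the induction we also allow the constants $0,1$ in $\Theta$, and the translation leaves them unchanged. The case $m=0$ is trivial. For $m>0$ and $s,t\in\{0,1\}$, obtain $\Phi_{st}$ from $\Phi$ by deleting $Q_1p_1$ and replacing the literals $p_1$ and $\neg p_1$ with $s$ and $t$, respectively. Its truth value $f(s,t)$ is monotone in $s$ and $t$, since neither lies under a negation. The value of $\Phi$ is that of $Q_1p\,f(p,\neg p)$.

If an assignment to the variables of $P_1$ gives $\alpha_1,\beta_1$ the values $s,t$, then the part of $\Phi'$ after $P_1$ has the value of $(\Phi_{st})'$. By induction this is $f(s,t)$. So the value of $\Phi'$ is that of $P_1\,f(\alpha_1,\beta_1)$, and $(\ddagger)$ completes the proof.
\end{proof}

\section{Boolean Structures}
\label{sec:boolean}

Let $|B|=\{0,1\}$. Call $B$ \emph{monotone} if its relations are all upward closed, or all downward closed, in the coordinatewise order.

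This is the condition that $B$ contain a $\forall$-canon in the sense of \cite{Martin}. There, empty and full relations are discarded, and the product of the others is required to be upward or downward closed. The two formulations agree, because empty and full relations are closed in both directions, and a product of non-empty relations is closed in a given direction iff every factor is.

\begin{theorem}[Dichotomy]
For a boolean structure $B$, the problem $\MC(B)$ is in \Logspace\ when $B$ is monotone, and is \Pspace-complete when it is not.
\end{theorem}

\begin{proof}
We show that $B$ has a weak $\forall$-canon iff it is monotone. Since $B$ is monotone iff $\overline{B}$ is, the same then holds for weak $\exists$-canons, and Theorem~\ref{thm:main} applies.

By the symmetry between $0$ and $1$, it suffices to show that $0$ is a weak $\forall$-canon iff all relations are upward closed. Take $u=0$. If $g(1)=1$, then $(\dagger)$ says exactly that all relations are upward closed. If $g(1)=0$, then $(\dagger)$ leads from any tuple of $R$ to $(0,\ldots,0)$, and from there to every tuple. Each relation is then empty or full, and so again upward closed.
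\end{proof}

\section{Digraphs of size three}
\label{sec:digraphs}

A \emph{digraph} is a structure $H$ with one binary relation, loops being allowed. The tetrachotomy of \cite{Martin} is therefore an instance of Theorem~\ref{thm:main}.

\begin{theorem}
For every digraph $H$ on at most three vertices, $\MC(H)$ is in \Logspace\ or is complete for one of \NP, \coNP\ and \Pspace. \qed
\end{theorem}

\noindent To place a particular digraph of size three, one tests $(\dagger)$ in $H$ and in $\overline{H}$. There are three choices of $u$, and nine choices of $g$ on the other two vertices.

\begin{examples}
A loop at a weak $\forall$-canon forces all edges to be present, and an edge between a weak $\forall$-canon and another vertex $a$ forces a loop at $g(a)$. So a reflexive digraph that lacks some edge has no weak $\forall$-canon, while in a loopless digraph the weak $\forall$-canons are exactly the isolated vertices. It follows that the triangle $K_3$ gives a \Pspace-complete problem, that $K_1\uplus K_2$ gives an \NP-complete problem, and that the complement of $K_1\uplus K_2$ gives a \coNP-complete problem.

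For the fourth case, take the edges $(0,1),(0,2),(1,2),(2,2)$ on $\{0,1,2\}$. Here $0$ is a weak $\forall$-canon, with $g$ constantly $2$, and $2$ is a weak $\exists$-canon, with $g$ constantly $0$. The problem is in \Logspace. No vertex of this digraph satisfies $(\dagger)$ with $g$ the identity, which shows why the map $g$ is needed.
\end{examples}

\section{Further Work}

Asimi, Barto and Butti \cite{ABB} study a promise version of the problem, in which sentences true in $A$ must be distinguished from sentences false in a second structure $B$. Their classification for positive equality-free \FO\ is partial. Our argument does not transfer as it stands, because the minimality step of Lemma~\ref{lem:switch} may produce a sentence that is false in $A$ but true in $B$. It would be interesting to find a replacement for that step.

\end{document}
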